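# A Short Proof of Finite Time Pinning Synchronization with a Single Linear and Nonlinear Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Lu, Liu and Chen. It states that a directed network of identical $L$-Lipschitz nodes, with linear and normalized nonlinear feedback and one pinned node, reaches its target in finite time if $c\theta>L$. Here $c$ is the linear gain and $\theta$ is an M-matrix constant of the pinned coupling matrix. The proof follows only the node with the largest weighted error. The feedback at that node is never on its discontinuity, and no coordinate transform is needed. For strongly connected networks, we also obtain the least gain that works for all $L$-Lipschitz dynamics.

## 1. Introduction

A network of $m$ identical, linearly coupled systems is usually written as
$$\dot x_i(t)=f(x_i(t))+c\sum_{j=1}^m a_{ij}x_j(t),\qquad x_i(t)\in\mathbb R^n,\quad i=1,\dots,m.\tag{1}$$
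Let $s(t)$ be a target trajectory with $\dot s=f(s)$. In [3], conditions were given under which the feedback $-c\varepsilon(x_1-s)$, applied to the first node alone, drives every node to $s(t)$ exponentially.

Put $\tilde a_{11}=a_{11}-\varepsilon$ and $\tilde a_{ij}=a_{ij}$ for all other entries, and write
$$\delta x_i=x_i-s,\qquad \delta f_i=f(x_i)-f(s),\qquad \delta y_i=\sum_{j=1}^m\tilde a_{ij}\,\delta x_j .\tag{2}$$

Discontinuous feedback can make a distance function decrease at a constant rate, and so give convergence in finite time [4], [5]. In [1], this idea led to the distributed algorithm
$$\frac{d\,\delta x_i}{dt}=\delta f_i+c\,\delta y_i+\frac{\delta y_i}{\|\delta y_i\|_1},\qquad i=1,\dots,m,\tag{3}$$
which is system (12) of that paper. Only the first node uses $s(t)$. The main result, Theorem 3 of [1], states that (3) synchronizes in finite time if $f$ is $L$-Lipschitz and $c\theta>L$, with $\theta$ as in (4) below. (The statement also mentions a matrix $\Gamma$, which does not occur in the system.)

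The proof in [1] passes to the coordinates $\delta y$, differentiates $\sum_i\theta_i\|\delta y_i\|_1$, and transforms back to estimate $f$. In [2], the same method was applied to a variant without the linear term. We know of no other proof.

In this paper, we keep the original coordinates and use a weighted maximum in place of a weighted sum. Such maxima are standard Lyapunov functions for positive and monotone systems [8], [9]. The closest argument we know is Lemma 9 of [6], for integrators on undirected graphs. There an unweighted maximum, examined at a maximal node with nonzero local error, shows that balls are invariant under normalized feedback. Finite time convergence is then derived from a second Lyapunov function, which uses the symmetry of the graph. Extreme nodes were also used in [7], for a different protocol on directed graphs.

Our observation is that, with suitable weights, the maximum alone decreases at a constant rate. Section 3 proves the main theorem in this way. The later sections contain extensions and examples, and that proof does not depend on them. The separate result of [1] for QUAD dynamics is not discussed.

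## 2. Basic concepts and background

Throughout, $\|\cdot\|$ is the $1$-norm, $\mathbf 1=(1,\dots,1)^T$, and vector inequalities are read entrywise. We call $f$ *$L$-Lipschitz* if $\|f(x)-f(z)\|\le L\|x-z\|$ for all $x,z$.

**Definition 1.** The *coupling matrix* $A=(a_{ij})$ has nonnegative off-diagonal entries and zero row sums. The *pinned matrix* $\tilde A=(\tilde a_{ij})$ is obtained by subtracting $\varepsilon>0$ from $a_{11}$. We put $d=\max_i|\tilde a_{ii}|>0$.

**Definition 2.** A *solution* of (3), or of a similar system below, is a locally absolutely continuous function on $[0,\infty)$ such that each equation holds at almost every time at which its denominator is nonzero.

Nothing is required of an equation while its denominator vanishes. Elsewhere its right-hand side is continuous, so every Filippov solution is a solution in this sense. Filippov solutions exist on $[0,\infty)$ for all initial states, because the right-hand sides are measurable and grow at most linearly [10].

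As in [1], assume that there are $\theta>0$ and $\theta_i>0$ with
$$\sum_{i=1}^m\theta_i=1,\qquad \sum_{i=1}^m\theta_i\tilde a_{ij}<-\theta\quad(j=1,\dots,m).\tag{4}$$
Such constants exist, for instance, when $A$ is irreducible. We will use the corresponding condition on rows:
$$\lambda>0,\qquad 0<p_i\le1,\qquad \sum_{j=1}^m\tilde a_{ij}p_j\le-\lambda p_i\quad(i=1,\dots,m).\tag{5}$$
Passing from columns to rows is a standard fact about M-matrices [11]. We include a proof for completeness.

**Lemma 1.** *If (4) holds, then (5) holds with $\lambda=\theta$ and some $p$.*

**Proof.** Let $w=(\theta_1,\dots,\theta_m)^T$. The matrix $B=I+\tilde A/d$ is nonnegative, and $w^TB\le(1-\theta/d)w^T$. Hence $q=\sum_{k\ge0}B^k\mathbf 1$ converges, $q\ge\mathbf 1$, and $\tilde Aq=-d\mathbf 1$. By (4), $d=-w^T\tilde Aq>\theta\sum_jq_j$. So $\tilde Aq\le-\theta q$, and we take $p=q/\max_iq_i$. ∎

## 3. Finite time synchronization with a single pinning controller

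With the weights in (5), define
$$V(t)=\max_{1\le i\le m}\frac{\|\delta x_i(t)\|}{p_i}.\tag{6}$$

**Theorem 1.** *Suppose that $f$ is $L$-Lipschitz, (5) holds, and $c\lambda\ge L$. Then every solution of (3) satisfies*
$$x_1(t)=\dots=x_m(t)=s(t)\qquad\text{for all } t\ge 2d\,V(0)/\lambda .$$
*In particular, by Lemma 1, system (3) synchronizes to $s(t)$ in finite time whenever (4) holds and $c\theta>L$.*

**Proof.** The function $V$ is locally absolutely continuous. After discarding a null set, consider a time $t>0$ at which $V$ and all $\delta x_j$ are differentiable and every equation with nonzero denominator holds. If $V(t)=0$, then $t$ is a minimum point, so $\dot V(t)=0$.

Suppose $V(t)>0$. Pick a node $i$ attaining the maximum in (6), and let $\sigma$ be the vector of signs of the entries of $\delta x_i(t)$. At time $t$,
$$\sigma^T\delta x_j\le\|\delta x_j\|\le p_jV\quad\text{for all } j,\qquad\text{with equalities for } j=i.$$
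Since $\tilde a_{ij}\ge0$ for $j\ne i$, it follows that
$$\sigma^T\delta y_i\le V\sum_j\tilde a_{ij}p_j\le-\lambda p_iV,\qquad\quad \|\delta y_i\|\le V\sum_j|\tilde a_{ij}|p_j\le 2d\,p_iV.\tag{7}$$
The last step uses $\sum_{j\ne i}\tilde a_{ij}p_j\le|\tilde a_{ii}|p_i$, which follows from (5).

The first estimate shows that $\delta y_i\neq0$, so the $i$-th equation of (3) holds at $t$. The function $\tau\mapsto p_iV(\tau)-\sigma^T\delta x_i(\tau)$ is nonnegative and vanishes at $t$, so its derivative there is zero. Therefore, by (7),
$$p_i\dot V=\sigma^T\delta f_i+c\,\sigma^T\delta y_i+\frac{\sigma^T\delta y_i}{\|\delta y_i\|}\le(L-c\lambda)\,p_iV-\frac{\lambda}{2d}.\tag{8}$$
As $c\lambda\ge L$ and $p_i\le1$, we get $\dot V\le-\lambda/(2d)$.

Thus $V$ is nonincreasing, and it decreases at rate at least $\lambda/(2d)$ while it is positive. So $V(t)=0$ for $t\ge2dV(0)/\lambda$. ∎

**Remark 1.** Two steps of the method of [1] and [2] are no longer needed.

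1. *The transform and its inverse.* In the coordinates $\delta y$, the constant $L$ is replaced by a constant $\tilde L$ obtained from an equivalence of norms. The proof in [1] accordingly assumes $c\theta>\tilde L\max_i\theta_i$. This can be much stronger than the stated condition $c\theta>L$ (Example 1). Theorem 1 needs only the stated condition.

2. *The discontinuity.* A sum over all nodes includes nodes with $\delta y_j=0$. These require a separate argument, since the calculation in [1] counts all $m$ nonlinear terms as unit vectors (Example 2). By (7), a maximal node is never of this kind.

**Remark 2.** The only property of $f$ used is $\|\delta f_i\|\le L\|\delta x_i\|$, so $f$ may also depend on $t$. The $1$-norm may be replaced by any norm in (3), (6) and the Lipschitz condition. One then takes for $\sigma$ a vector of dual norm one with $\sigma^T\delta x_i(t)=\|\delta x_i(t)\|$.

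## 4. Continuous algorithms and other controllers

Consider
$$\frac{d\,\delta x_i}{dt}=\delta f_i+c\,\delta y_i+k\,\frac{\delta y_i}{\|\delta y_i\|^{\alpha}},\qquad c\ge0,\quad k>0,\quad 0<\alpha\le1.\tag{9}$$
For $k=1$ and $\alpha<1$, this is the continuous algorithm of [1]. For $c=0$, it gives the two algorithms for identical nodes in [2].

**Theorem 2.** *Suppose that $f$ is $L$-Lipschitz and (5) holds. Put $a=k\lambda(2d)^{-\alpha}$ and $b=\max\{L-c\lambda,0\}$. If a solution of (9) satisfies $\beta:=a-bV(0)^\alpha>0$, then $V(t)=0$ for $t\ge V(0)^\alpha/(\alpha\beta)$. When $c\lambda\ge L$, this covers every initial state.*

**Proof.** By (7), the last term of (8) is replaced by $-a(p_iV)^{1-\alpha}$. Since $p_i\le1$,
$$\dot V\le-V^{1-\alpha}(a-bV^\alpha)\quad\text{almost everywhere on }\{V>0\}.$$
Choose $R>V(0)$ with $bR^\alpha<a$. As long as $V$ stays below $R$ it is nonincreasing, so it never reaches $R$. Hence $V\le V(0)$, and $\frac{d}{dt}V^\alpha\le-\alpha\beta$ almost everywhere while $V>0$. ∎

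Theorem 1 of [1] concerns a nonlinear controller at every node:
$$\frac{d\,\delta x_i}{dt}=\delta f_i+c\,\Gamma\delta y_i-\frac{\delta x_i}{\|\delta x_i\|},\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n),\quad \gamma=\min_l\gamma_l>0.\tag{10}$$
If $\Gamma=\gamma I$ and $c\gamma\lambda\ge L$, the argument of Section 3 gives $\dot V\le-1$ while $V>0$. For general $\Gamma$ we keep the Lyapunov function and the estimate of [1], and add only the treatment of nodes with zero error.

**Theorem 3.** *Suppose that $f$ is $L$-Lipschitz, (4) holds, and $c\gamma\theta\ge L$. Then every solution of (10) synchronizes to $s(t)$ in finite time.*

**Proof.** Let $W=\sum_i\theta_i\|\delta x_i\|$, and let $\sigma_i$ be the sign vector of $\delta x_i(t)$, with $\operatorname{sign}0=0$. The function $W(\tau)-\sum_i\theta_i\sigma_i^T\delta x_i(\tau)$ has a minimum at $\tau=t$. Hence, for almost every $t$,
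$$\dot W=\sum_i\theta_i\,\sigma_i^T\frac{d\,\delta x_i}{dt},$$
and nodes with $\delta x_i=0$ contribute nothing. Also $\sigma_i^T\Gamma\delta x_j\le\|\Gamma\delta x_j\|$, with equality for $j=i$. So, almost everywhere on $\{W>0\}$,
$$\dot W\le LW+c\sum_{j}\Big(\sum_i\theta_i\tilde a_{ij}\Big)\|\Gamma\delta x_j\|-\sum_{i:\,\delta x_i\ne0}\theta_i\le(L-c\gamma\theta)W-\min_i\theta_i .$$
Thus $W(t)=0$ for $t\ge W(0)/\min_i\theta_i$. ∎

The factor $\gamma$ appears in the proof in [1] but not in the statement. It cannot be dropped. For $m=n=1$ and $f(x)=Lx$, system (10) has unbounded solutions whenever $c\gamma\varepsilon<L$.

## 5. Heterogeneous networks

Let $f_0,\dots,f_m$ be bounded continuous functions, and choose $D$ with $\|f_i(x)-f_0(z)\|\le D$ for all $i,x,z$. Let $\dot s=f_0(s)$, and consider
$$\dot x_i=f_i(x_i)+c\,\delta y_i+k\,\frac{\delta y_i}{\|\delta y_i\|},\qquad i=1,\dots,m.\tag{11}$$

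**Theorem 4.** *Suppose that (5) holds, $c\ge0$, and $\kappa:=k\lambda/(2d)-D>0$. Then every solution of (11) satisfies $V(t)=0$ for $t\ge V(0)/\kappa$.*

**Proof.** The estimates (7) are unchanged, and (8) becomes $p_i\dot V\le D-c\lambda p_iV-k\lambda/(2d)\le-\kappa$. The conclusion follows as in Theorem 1. ∎

## 6. Pinning consensus and the least coupling gain

For linear dynamics $f(x)=\bar Ax$, Theorem 1 gives finite time pinning consensus whenever $c\lambda\ge\|\bar A\|$, in the induced norm. Linear dynamics also show that the gain condition, with the best weights, cannot be improved.

Let $A$ be irreducible. By the Perron–Frobenius theorem [11], the nonnegative matrix $\tilde A+dI$ has positive right and left eigenvectors $p$ and $\xi$ for a common eigenvalue. Write
$$\tilde Ap=-\lambda_*p,\qquad \xi^T\tilde A=-\lambda_*\xi^T,\qquad \max_ip_i=1,\qquad\sum_i\xi_i=1 .$$
Then $\lambda_*=-\xi^T\tilde A\mathbf 1=\varepsilon\xi_1>0$.

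**Theorem 5.** *Let $A$ be irreducible and $c,L\ge0$. All solutions of (3) synchronize in finite time, for every $L$-Lipschitz $f$, if and only if $c\lambda_*\ge L$.*

**Proof.** Sufficiency is Theorem 1 with $\lambda=\lambda_*$.

Conversely, suppose $\eta=L-c\lambda_*>0$, and take $f(x)=Lx$. Along a Filippov solution, each nonlinear term has norm at most one. So the first coordinate $z$ of $\sum_i\xi_i\delta x_i$ satisfies $\dot z\ge\eta z-1$ almost everywhere. If $z(0)>1/\eta$, then $z(t)\to\infty$. ∎

## 7. Examples

**Example 1.** The network simulated in [1] has $\varepsilon=1$ and
$$\tilde A=\begin{pmatrix}-4&1&2\\2&-4&2\\2&1&-3\end{pmatrix},\qquad \tilde A\begin{pmatrix}5\\6\\6\end{pmatrix}=-2\cdot\mathbf 1 .$$
So (5) holds with $p=(5/6,1,1)^T$ and $\lambda=1/3$. For $L$-Lipschitz dynamics, Theorem 1 gives synchronization by time $24V(0)$ whenever $c\ge3L$. Here $\lambda_*=3-\sqrt7$, so the least gain in Theorem 5 is about $2.82L$.

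For comparison, the displayed identity and (4) force $\theta<2/17$. The constant $\tilde L$ of [1] must satisfy
$$L\sum_{i,j}\theta_i|\tilde a_{ij}|\,\|\delta x_j\|\le\tilde L\sum_i\theta_i\|\delta y_i\|.$$
Taking all $\delta x_j$ equal and nonzero gives $\tilde L\theta_1\ge6L$. On this network, the proof in [1] therefore requires $c>51L$.

**Example 2.** The proof in [1] ends with the settling time $\sum_i\|\delta y_i(0)\|/(m\theta)$, which is not part of the theorem's statement. We do not recover this bound, because it can fail for Filippov solutions. Take $n=1$, $f=0$, $c=1/200$ and
$$\tilde A=\begin{pmatrix}-5&1\\1&-1\end{pmatrix},\qquad(\theta_1,\theta_2)=\Big(\frac14,\frac34\Big),\qquad\theta=\frac49,\qquad\delta x(0)=(1,5)^T.$$
Then $\delta y(0)=(0,-4)^T$, and the bound equals $4.5$.

Condition (5) holds with $p=(1/3,1)^T$ and $\lambda=2/3$, so $V(t)\le V(0)=5$ and $|\delta y_2|\le10$. The second node therefore has speed at most $1.05$. It cannot reach the target before time $5/1.05>4.7$.

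## References

[1] W. Lu, X. Liu, and T. Chen, "Finite time convergence of pinning synchronization with linear and nonlinear controllers," arXiv:2103.01397, 2021.

[2] T. Chen, W. Lu, and X. Liu, "Finite time convergence of pinning synchronization with a single nonlinear controller," arXiv:2105.11227, 2021.

[3] T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Transactions on Circuits and Systems I*, vol. 54, no. 6, pp. 1317–1326, 2007.

[4] W. Lu and T. Chen, "Dynamical behaviors of Cohen–Grossberg neural networks with discontinuous activation functions," *Neural Networks*, vol. 18, no. 3, pp. 231–242, 2005.

[5] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[6] J. Wei, B. Besselink, J. Wu, H. Sandberg, and K. H. Johansson, "Finite-time consensus protocols for multi-dimensional multi-agent systems," arXiv:1705.02189, 2017.

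[7] Y. Cao and W. Ren, "Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics," arXiv:1302.4761, 2013.

[8] A. Rantzer, "Scalable control of positive systems," *European Journal of Control*, vol. 24, pp. 72–80, 2015.

[9] H. R. Feyzmahdavian, B. Besselink, and M. Johansson, "Stability analysis of monotone systems via max-separable Lyapunov functions," arXiv:1607.07966, 2016.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
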